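# A sharp smooth variational principle for sums of quasiconvex functions on closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a sum of $m$ lower semicontinuous quasiconvex functions on an arbitrary Banach space, each bounded below on a closed convex set $C$ which meets the domain of $f$. We ask how smooth an arbitrarily small perturbation $\varphi$ can be if $f+\varphi$ is to attain its minimum on $C$. For $m=1$, a polynomial of degree two always suffices. For each $m\ge2$, perturbations of Gevrey class $s$ suffice for all such problems if and only if $s>2$. We deduce a necessary optimality condition, in terms of quadratic minorants, for a quasiconvex function which is uniformly continuous near a solution.

2020 *Mathematics Subject Classification.* 49J52, 26B25, 46G05, 26E10.

*Key words and phrases.* minimization, quasiconvexity, variational principle, Gevrey class, normal cone.

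## 1. Introduction

We study the problem

$$(\mathcal P)\quad\begin{cases}\text{minimize } f(x),\\ x\in C,\end{cases}$$

in which $C$ is a closed convex subset of a real Banach space $X$ and $f\colon X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (l.s.c.).

Jaddar and Jabri [10] asked whether convexity of the level sets of $f$ can replace the regularity required in optimality conditions such as Clarke's [6]. Under three additional hypotheses, they obtained $0\in\partial f(x_0)+N(C;x_0)$ at a solution $x_0$, where $\partial$ is the Clarke–Rockafellar subdifferential. Two difficulties remain: $(\mathcal P)$ may have no solution, and an element of $\partial f(x_0)$ need not give a lower estimate for $f$ near $x_0$. A smooth variational principle addresses both. It provides a small smooth function $\varphi$ such that $f+\varphi$ attains its minimum on $C$.

For convex $f$, Brøndsted and Rockafellar [4] obtain a linear $\varphi$ in every Banach space. For general $f$, Ekeland's perturbation [9] is not smooth, and the smooth principles restrict the space. Borwein and Preiss [3] need a smooth norm, and they obtain a quadratic polynomial in Hilbert space. Deville, Godefroy and Zizler [7] need a smooth bump function. Stegall [14] obtains a linear $\varphi$ on bounded sets with the Radon–Nikodým property. Such restrictions have passed into quasiconvex analysis: a smooth norm is assumed in [1], and the Asplund property in [5, Lemma 12].

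How smooth can $\varphi$ be if the data are quasiconvex and nothing is assumed about $X$?

We answer this question on the Gevrey scale for $f=f_1+\dots+f_m$, where the $f_i$ are l.s.c., quasiconvex and bounded below on $C$, and $f\not\equiv+\infty$ on $C$. Here "small" means that the Lipschitz constant of $\varphi$ on the unit ball around the minimizer can be made as small as we please.

- If $m=1$, then $\varphi$ can be a convex polynomial of degree at most two.
- For every $m$, it can be convex and of Gevrey class $s$ for all $s>2$.
- Already for $m=2$, there is a problem for which no small $\varphi$ of Gevrey class $2$ works. In particular, no small polynomial or real-analytic perturbation does.

Section 2 contains the principle and an application to optimality conditions. Section 3 contains the counterexample. The scheme of adding up a series of perturbations comes from [3]. The logarithmic smoothing of a maximum is classical, see [12], and smooth approximations of the maximum norm were studied in [2]. In Section 3 we use the symmetrization of Minsky and Papert [11] together with Markov's inequality, as Nisan and Szegedy [13] did for Boolean functions.

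We write $X^*$ for the dual space, $\langle\cdot,\cdot\rangle$ for the pairing, and $B_r(x)$ for the open ball. A function is quasiconvex when all its sets $\{f\le t\}$ are convex. The normal cone is
$$N(C;x_0)=\{u\in X^*;\ \langle u,z-x_0\rangle\le0\ \ \forall z\in C\}.$$
A point $y\in C$ is an *$\eta$-minimizer* of $F$ if $F(y)\le\inf_CF+\eta<+\infty$. Derivatives are Fréchet derivatives, and we put
$$\|D^k\varphi(x)\|=\sup_{\|h\|\le1}|D^k\varphi(x)(h,\dots,h)|.$$
By polarization, the multilinear norm is at most $e^k$ times larger. For $s\ge1$, the function $\varphi$ is of *Gevrey class $\mathcal G^s$* on an open set if it is $C^\infty$ there and, for some constant $A$,
$$\|D^k\varphi\|\le A^k\,k!^{\,s}\quad\text{on that set, for all }k\ge1 .$$
These classes increase with $s$. Continuous polynomials and real-analytic functions are of class $\mathcal G^1$ near every point.

## 2. Perturbed minimization of quasiconvex functions

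Our first result holds in every Banach space, with constants independent of the space.

**Theorem 2.1.** *Let $X$ be a Banach space and $C\subset X$ a closed convex set. Let $f=f_1+\dots+f_m$, where each $f_i\colon X\to\mathbb R\cup\{+\infty\}$ is l.s.c., quasiconvex and bounded below on $C$. Let $\varepsilon,\lambda>0$ and let $x_0\in C$ be an $\varepsilon$-minimizer of $f$. Then there are $x\in C$ and a convex function $\varphi\colon X\to[0,+\infty[$ such that*
$$\|x-x_0\|\le\lambda,\qquad f(x)+\varphi(x)=\min_C\,(f+\varphi)\le\inf_Cf+3\varepsilon. \tag{2.1}$$

(i) *If $m=1$, one can take for $\varphi$ a polynomial*
$$\varphi(z)=\sum_l\langle u_l,z-c_l\rangle^2,\qquad \|c_l-x_0\|\le\lambda,\qquad\sum_l\|u_l\|^2\le\kappa\,\frac{\varepsilon}{\lambda^2},$$
*where the sum is countable, $u_l\in X^*$, and $\kappa$ is an absolute constant.*

(ii) *For every $m$, one can take $\varphi$ Lipschitz with constant $20\varepsilon/\lambda$ and of class $\mathcal G^s$ on $X$ for all $s>2$.*

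Quasiconvexity enters the proof only through the next lemma. It says that approximate minimizers which are far from a given point can be cut off by a controlled number of half-spaces.

**Lemma 2.1.** *Let $f$ and $C$ be as above, let $\Phi\colon X\to[0,+\infty[$ be convex, and put $F=f+\Phi$ and $\alpha=\inf_CF$. Suppose that $B_\rho(y)$ contains no $\eta$-minimizer of $F$. Let*
$$D\subset\{z\in C;\ F(z)\le\alpha+\eta/2\}$$
*be a set on which each $f_i$ takes its values in an interval of length $\omega$. Then there is a set $U$ of at most $(2m\omega/\eta+2)^m$ functionals of norm one such that every $z\in D$ satisfies $\langle u,z-y\rangle\ge\rho$ for some $u\in U$.*

*Proof.* Let $\delta=\eta/(2m)$. For $j\in\mathbb Z^m$, the set
$$K_j=\Big\{z\in C;\ f_i(z)\le j_i\delta\ \text{ for all } i,\quad \delta\sum_ij_i+\Phi(z)\le\alpha+\eta\Big\}$$
is convex. It consists of $\eta$-minimizers of $F$, so it does not meet $B_\rho(y)$. If it is nonempty, the Hahn–Banach theorem gives $u_j$ of norm one with $\langle u_j,z-y\rangle\ge\rho$ on $K_j$.

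A point $z\in D$ belongs to $K_j$ for $j_i=\lceil f_i(z)/\delta\rceil$, because $\delta\sum_ij_i\le f(z)+\eta/2$. At most $(\omega/\delta+2)^m$ indices $j$ arise in this way. □

*Proof of Theorem 2.1.* After rescaling the norm and $f$, and subtracting a constant, we may assume that $\varepsilon=\lambda=1$ and $\inf_Cf=0$. For $n\ge0$ put $\rho_n=1/((n+1)(n+2))$, so that $\sum\rho_n=1$.

In both cases we choose numbers $1=\eta_0>\eta_1>\cdots\to0$. We then construct continuous convex functions $\varphi_n\ge0$ and points $y_n\in C$, starting from $y_0=x_0$. With the notation
$$\Phi_n=\sum_{j<n}\varphi_j,\qquad F_n=f+\Phi_n,\qquad\alpha_n=\inf_CF_n,$$
they will satisfy
$$F_n(y_n)\le\alpha_n+\eta_n,\qquad\alpha_n\le3,\qquad\|y_{n+1}-y_n\|\le\rho_n, \tag{2.2}$$
and $\varphi=\sum\varphi_n$ will have the required form.

This suffices. Indeed, $(y_n)$ converges to some $x\in C$ with $\|x-x_0\|\le1$. For $k\le n$ we have
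$$F_k(y_n)\le\alpha_n+\eta_n\le\min\{3,\inf_C(f+\varphi)\}+\eta_n.$$
Since $F_k$ is l.s.c., letting $n\to\infty$ and then $k\to\infty$ gives (2.1).

(i) Take $\eta_n=(3/4)^n$. We maintain two further properties. First, $F_n(y_n)\le1$, which implies $\Phi_n(y_n)\le1$ and $\alpha_n\le1$. Second, $\Phi_n$ is a finite sum $\sum_l\langle u_l,\cdot-c_l\rangle^2$ with all $c_l$ among $y_0,\dots,y_n$. For this sum put
$$Q_n(h)=\sum_l\langle u_l,h\rangle^2,\qquad T_n=\sum_l\|u_l\|^2 .$$

Suppose first that $B_{\rho_n}(y_n)$ contains an $\eta_n/2$-minimizer of $F_n$. Let $y_{n+1}$ be that point or $y_n$, whichever gives the smaller value of $F_n$, and let $\varphi_n=0$.

Suppose now that it contains none. Consider
$$E=\{z\in C;\ F_n(z)\le\alpha_n+\eta_n/4\},\qquad D=\{z\in E;\ Q_n(z-y_n)<\eta_n^{1/2}\}.$$
For $z\in D$, the Cauchy–Schwarz inequality gives
$$|\Phi_n(z)-\Phi_n(y_n)|\le2\sqrt{\Phi_n(y_n)\,Q_n(z-y_n)}+Q_n(z-y_n)\le3\eta_n^{1/4}.$$
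Also $|F_n(z)-F_n(y_n)|\le\eta_n$, so $|f(z)-f(y_n)|\le4\eta_n^{1/4}$. Lemma 2.1, with $\eta=\eta_n/2$ and $\omega=8\eta_n^{1/4}$, yields a set $U$ of at most $34\eta_n^{-3/4}$ functionals. Put $y_{n+1}=y_n$ and
$$\varphi_n(z)=\eta_n^{1/2}Q_n(z-y_n)+\frac{\eta_n}{\rho_n^2}\sum_{u\in U}\langle u,z-y_n\rangle^2 .$$
Then $\varphi_n\ge\eta_n$ on $E$, and hence $\alpha_{n+1}\ge\alpha_n+\eta_n/4$. As $\varphi_n(y_n)=0$, the point $y_{n+1}$ is a $3\eta_n/4$-minimizer of $F_{n+1}$.

In both situations the required properties are preserved, and
$$T_{n+1}\le(1+\eta_n^{1/2})\,T_n+34\,\eta_n^{1/4}\rho_n^{-2}.$$
Therefore
$$T_n\le\kappa:=34\prod_j(1+\eta_j^{1/2})\sum_j\eta_j^{1/4}\rho_j^{-2}<+\infty,$$
which proves (i).

(ii) Take $\eta_n=e^{1-2^n}$. Choose $b\ge0$ such that all $f_i\ge-b$ on $C$, and let $\omega=6+mb$. Given $F_n$ and $y_n$, put
$$p=\lfloor4/\eta_{n+1}\rfloor+1,\qquad N=p\,(2m\omega/\eta_{n+1}+2)^m,\qquad L_n=\log(1+N),\qquad\beta_n=4L_n/\rho_n.$$
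To each set $U$ of at most $N$ functionals of norm one, associate the convex function
$$\varphi_U(z)=\frac{\eta_n}{L_n}\log\Big(1+\sum_{u\in U}e^{\beta_n\langle u,z-y_n\rangle}\Big)\ge0$$
and the number $\alpha(U)=\inf_C(F_n+\varphi_U)$. Since $\varphi_U(y_n)\le\eta_n$, we have
$$\alpha_n\le\alpha(U)\le\alpha_n+2\eta_n. \tag{2.3}$$

**Claim 2.1.** *For some such $U$, the ball $B_{\rho_n}(y_n)$ contains an $\eta_{n+1}$-minimizer of $F_n+\varphi_U$.*

Assume the contrary, and let $U$ have at most $N-N/p$ elements. On the set
$$D=\{z\in C;\ F_n(z)+\varphi_U(z)\le\alpha(U)+\eta_{n+1}/2\}$$
we have $f\le6$, and so $-b\le f_i\le6+(m-1)b$. Lemma 2.1 gives at most $N/p$ functionals. Let $U'$ be obtained by adding them to $U$.

On $D$ we have $\varphi_{U'}\ge\eta_n\beta_n\rho_n/L_n=4\eta_n$, so $F_n+\varphi_{U'}\ge\alpha(U)+2\eta_n$ there by (2.3). Since $\varphi_{U'}\ge\varphi_U$ everywhere, it follows that
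$$\alpha(U')\ge\alpha(U)+\eta_{n+1}/2.$$
Start from $U=\varnothing$ and repeat this $p$ times. We reach a set $U$ of at most $N$ elements with $\alpha(U)>\alpha_n+2$, contrary to (2.3). The claim is proved.

Let $\varphi_n=\varphi_U$ and $y_{n+1}$ be given by the claim. By (2.3), $\alpha_{n+1}\le2\sum_j\eta_j<3$, so (2.2) holds. The function $\varphi_n$ is Lipschitz with constant $4\eta_n/\rho_n$, and $\sum4\eta_n/\rho_n<20$. As $\varphi_n(y_n)\le\eta_n$, the series $\sum\varphi_n$ converges to a $20$-Lipschitz function.

It remains to estimate the derivatives. For $\|h\|\le1$,
$$\varphi_n(z+\zeta h)-\varphi_n(z)=\frac{\eta_n}{L_n}\log\sum_{u\in U\cup\{0\}}\pi_u\,e^{\zeta\beta_n\langle u,h\rangle},$$
where $(\pi_u)$ is a probability vector depending on $z$. For complex $\zeta$ with $|\zeta|\le1/(3\beta_n)$, the last sum is within $1/2$ of $1$. Its logarithm is then holomorphic and bounded by $1$. Since $L_n\ge1$, Cauchy's inequalities give
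$$\|D^k\varphi_n\|\le\eta_n(3\beta_n)^k\,k!\quad\text{on }X,\qquad k\ge1.$$
Fix $s>2$. We have $L_n=O(2^n)$, and hence $3\beta_n\le B\,2^{(s-1)n}$ for a constant $B$. The inequality $t^k\le k!\,e^t$ with $t=2^n/(2s)$ gives
$$2^{(s-1)nk}\le(2s)^{(s-1)k}\,k!^{\,s-1}\,e^{2^{n-1}}.$$
Thus
$$\sum_n\sup_X\|D^k\varphi_n\|\le\big(B(2s)^{s-1}\big)^k\,k!^{\,s}\sum_ne^{1-2^{n-1}},$$
and $\varphi$ is of class $\mathcal G^s$ on $X$. □

For quasiconvex functions, part (i) extends the Hilbert space form of the Borwein–Preiss principle to all Banach spaces. Taking for $C$ a small closed ball around $x_0$ and for $\lambda$ half its radius, we see that every l.s.c. quasiconvex function is locally touched from below by a quadratic polynomial at a dense set of points of its domain.

Lipschitz continuity cannot replace quasiconvexity here. A space which is not Asplund has an equivalent norm which is nowhere Fréchet differentiable [8, Chapter I], and no differentiable function touches the negative of that norm from below. Even on $\ell^p$, $1<p<2$, no $C^2$ function touches $-\|\cdot\|^p$ from below, because
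$$\|x+te_j\|^p+\|x-te_j\|^p-2\|x\|^p\to2|t|^p\qquad(j\to\infty).$$

Since $\kappa$ does not depend on the norm, we also obtain an optimality condition for $(\mathcal P)$ itself. The proof begins with the separation argument of [10].

**Corollary 2.1.** *Let $f$ be l.s.c. and quasiconvex, and finite and uniformly continuous near a solution $x_0$ of $(\mathcal P)$. Then there are points $x_n\to x_0$ and continuous polynomials $P_n$ of degree at most two such that $f-P_n$ has a local minimum at $x_n$ and*
$$\operatorname{dist}\big(0,\;P_n'(x_n)+N(C;x_0)\big)\to0 .$$
*If $f$ is Lipschitz near $x_0$, one can arrange that $P_n'(x_n)$ converges in norm to an element of $\partial f(x_0)\cap(-N(C;x_0))$.*

*Proof.* Assume $x_0=0$. If $0$ is a local minimizer of $f$ on $X$, take $x_n=0$ and $P_n=0$. Otherwise the convex set $S=\{f<f(0)\}$ has $0$ in its closure, has nonempty interior, and misses $C$. So there is $u$ of norm one with $u\le0$ on $S$ and $u\ge0$ on $C$. In particular $-u\in N(C;0)$, and $f\ge f(0)$ on $\{u>0\}$.

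For large $n$, uniform continuity gives $M_n>0$ such that $f\ge f(0)-n^{-2}$ on the closed ball of radius $2/n$ for the norm $\|z\|+M_n|\langle u,z\rangle|$. Apply Theorem 2.1(i) to this norm and this ball, with $\varepsilon=n^{-2}$ and $\lambda=1/n$. We get an interior minimizer $x_n$ and a polynomial $P_n=-\varphi$.

In the new dual norm, $P_n'(x_n)$ has norm at most $4\kappa/n$. The two norms agree on $\ker u$, so
$$\|P_n'(x_n)-k_nu\|\le4\kappa/n\quad\text{for some }k_n\in\mathbb R.$$
Fix $z\in S$ with $\langle u,z\rangle<0$. For large $n$ we have $f\le f(x_n)$ on $[x_n,z]$, and hence $\langle P_n'(x_n),z-x_n\rangle\le0$. It follows that $\liminf k_n\ge0$, which proves the first assertion.

If $f$ is Lipschitz near $0$, then $(k_n)$ is bounded and has a convergent subsequence. As $P_n'(x_n)\in\partial f(x_n)$, the corresponding limit of $P_n'(x_n)$ lies in $\partial f(0)$ by [6, Proposition 2.1.5]. □

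## 3. Sharpness of the Gevrey order

We now show that the condition $s>2$ cannot be relaxed once there are two summands.

**Theorem 3.1.** *There are a separable dual Banach space $X$, a nonempty closed convex set $C\subset X$, and l.s.c. quasiconvex functions $f_1,f_2\colon X\to\mathbb R\cup\{+\infty\}$, both bounded on $C$, with the following property. If $x\in C$, and $\varphi\colon X\to\mathbb R$ is $1$-Lipschitz on $B_1(x)$ and of class $\mathcal G^2$ near $x$, then $x$ does not minimize $f_1+f_2+\varphi$ on $C$.*

The obstruction is that a function of class $\mathcal G^2$ cannot rise appreciably along all the coordinate axes of a cube of high dimension. Let $e_1,\dots,e_N$ be the unit vectors of $\ell^\infty_N$.

**Lemma 3.1.** *For every $A\ge1$ there is $N_0$ with the following property. Let $N\ge N_0$ and*
$$0<\rho\le\frac1{1000\,A\log\log N}.$$
*Let $\varphi$ be $C^\infty$ near the cube $[0,\rho]^N\subset\ell^\infty_N$, with $\|D^k\varphi\|\le A^kk!^2$ on the cube for all $k\ge1$. Then*
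$$\min_j\varphi(\rho e_j)\le\varphi(0)+N^{-3/4}.$$

*Proof.* Averaging over the permutations of the coordinates preserves the hypotheses and replaces each $\varphi(\rho e_j)$ by their mean. So we may assume that $\varphi$ is symmetric. We take $N$ large, so that in particular $\rho\le1$. Put
$$k=\lceil\log N\rceil,\qquad r=\frac1{eAk},\qquad b=k^{30},\qquad\gamma=\frac{2k^2}b\le b^{-9/10},$$
and let $l$ be the largest integer with $2b^l\le N$. For increments of norm at most $r$ within the cube, $\varphi$ differs from its Taylor polynomial of degree $k-1$ by at most
$$A^kk!\,r^k\le e^{-k}\le1/N. \tag{3.1}$$

For integers $j\ge0$ and $0\le i\le l$, let $V(j,i)$ be the supremum of $|\varphi(v+y)-\varphi(v)|$ over all $v,y\in[0,\rho]^N$ such that

- $v$ and $y$ have disjoint supports, each with at most $b^i$ elements;
- $\|y\|\le jr$.

Clearly $V(0,i)=0$ and $V(j,i)\le A$.

**Claim 3.1.** *For $j\ge0$ and $0\le i<l$,*
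$$V(j+1,i)\le2V(j,i+1)+\gamma V(j+1,i+1)+3/N .$$

Let $v,y$ be admissible for $V(j+1,i)$. Since $b^i+b^{i+1}\le N$, there are rearrangements $y_1=y,y_2,\dots,y_b$ of $y$ whose supports are disjoint from each other and from that of $v$. Let $y_q'=\min\{y_q,jr\}$, taken coordinatewise. For $\xi\in\{0,1\}^b$ put
$$z(\xi)=v+\sum_{q=1}^b\big(y_q'+\xi_q(y_q-y_q')\big),\qquad h(\xi)=\varphi(z(\xi))-\varphi(v).$$
Then $|h|\le V(j+1,i+1)$, and
$$|h(0)|\le V(j,i+1). \tag{3.2}$$

As $\|z(\xi)-z(0)\|\le r$, (3.1) gives a polynomial $P$ of degree less than $k$ with $|h-P|\le1/N$ on $\{0,1\}^b$. Let $p(t)$ be the expectation of $P(\xi)$ when the $\xi_q$ are independent and equal to $1$ with probability $t$. Then $p$ is a polynomial of degree less than $k$, and $|p|\le V(j+1,i+1)+1/N$ on $[0,1]$. If $\xi^1,\dots,\xi^b$ are the unit vectors of $\mathbb R^b$, then
$$p'(0)=\sum_q\big(P(\xi^q)-P(0)\big).$$
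Markov's inequality states that $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$. By symmetry, all the values $h(\xi^q)$ are equal. Hence
$$|h(\xi^1)-h(0)|\le\gamma V(j+1,i+1)+3/N. \tag{3.3}$$

Finally, $z(\xi^1)=(v+y)+\sum_{q\ge2}y_q'$, and $v+y$ has at most $2b^i\le b^{i+1}$ nonzero coordinates. So
$$|\varphi(z(\xi^1))-\varphi(v+y)|\le V(j,i+1). \tag{3.4}$$
Adding (3.2), (3.3) and (3.4) proves the claim.

By downward induction on $i$, starting from $i=l$, the claim gives
$$V(j,i)\le4^{\,l-i}\big(A\gamma^{\,l-i-j}+3/N\big).$$
Take $i=0$ and $j=\lfloor l/10\rfloor$. As $N\to\infty$,
$$l\sim\frac{\log N}{30\log\log N},\qquad jr\sim\frac1{300\,eA\log\log N},\qquad4^l=N^{o(1)},\qquad b^l=N^{1-o(1)}.$$
Since $300e<1000$, we have $\rho\le jr$ for large $N$. Therefore, for large $N$,
$$|\varphi(\rho e_1)-\varphi(0)|\le V(j,0)\le4^l\big(Ab^{-0.81\,l}+3/N\big)\le N^{-3/4}.\qquad\square$$

*Proof of Theorem 3.1.* **Step 1: the construction.** Let $r_n=2^{-20^n}$ for $n\ge0$, so that $r_{n-1}=r_n^{1/20}$. Call $[0,r_0]$ the interval of generation $0$. To obtain generation $n$, divide each interval of generation $n-1$ into closed intervals of length $r_n$ and keep the first, the third, and so on. Distinct intervals of generation $n$ are at least $r_n$ apart. Let $\Theta$ be the resulting Cantor set, and give $T=[0,1]\times\Theta$ the metric
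$$d\big((\sigma,\theta),(\sigma',\theta')\big)=|\sigma-\sigma'|+|\theta-\theta'|.$$

Fix a $C^2$ function $\psi\colon\mathbb R\to[0,1]$ which vanishes outside $]-1,1[$ and satisfies $\sum_{p\in\mathbb Z}\psi(\cdot-p)=1$. For $n\ge1$, let $I_n$ be the finite set of pairs $\tau=(p,J)$, where $p$ is an integer with $0\le p\le1/r_n$ and $J$ is an interval of generation $n$. Put
$$\psi_\tau(\sigma,\theta)=\psi(\sigma/r_n-p)\,\mathbf 1_J(\theta).$$
We call $\tau$ *active* at $t\in T$ if $\psi_\tau(t)\ne0$. The functions $\psi_\tau$, $\tau\in I_n$, form a partition of unity on $T$. Their supports have diameter at most $3r_n$, their Lipschitz constants are $O(1/r_n)$, and at most two of them are active at any point.

Let $Z$ be the $\ell^1$-sum of the spaces $\ell^\infty(I_n)$, and write $z^{(n)}$ for the $n$-th block of $z\in Z$. Let $X=Z\times Z\times\mathbb R$ with the sum norm. This is a separable dual space. For a probability measure $\mu$ on $T$, define
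$$y(\mu)=\Big(r_n^3\int\psi_\tau\,d\mu\Big)_{n\ge1,\ \tau\in I_n}\in Z.$$
This map is affine and weak\*-to-norm continuous. It is injective, because the $\psi_\tau$ span a dense subspace of the continuous functions on $T$. It is therefore a homeomorphism onto a compact convex subset of $Z$.

Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. Thus $H$ is convex, $0\le H'\le1$, and $H'$ is $1$-Lipschitz. In this proof we put
$$a_n=2^{-n}r_n,\qquad\rho_n=\frac1{(n+1)\log(n+1)},$$
$$g(\mu,z)=\sum_{n\ge1}a_n\sum_{\tau\in I_n}H\Big(\int\psi_\tau\,d\mu-\frac{z_\tau}{\rho_n}\Big),\qquad\Gamma(\mu,z)=g(\mu,z)-\log\int\sigma\,d\mu .$$
The function $\Gamma$ is convex and l.s.c., with values in $[0,+\infty]$, and $g(\mu,0)\le\sum a_n$. Hence
$$C=\{(y(\mu),z,w);\ w\ge\Gamma(\mu,z)\}$$
is nonempty, closed and convex. Define
$$f_1(y(\mu),z,w)=\max_{\operatorname{supp}\mu}\,(\sigma+\theta),\qquad f_2(y(\mu),z,w)=\max_{\operatorname{supp}\mu}\,(-\theta),$$
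and $f_1=f_2=+\infty$ at all other points of $X$. A condition $f_i\le c$ says that $\mu$ is carried by a given closed set. So $f_1$ and $f_2$ are l.s.c. and quasiconvex, and they are bounded on $C$. Their sum $f$ equals $\sigma$ when $\mu$ is the Dirac mass $\delta_{(\sigma,\theta)}$.

We have $\sum_{\tau\in I_n}|\psi_\tau(t)-\psi_\tau(t')|=O(d(t,t')/r_n)$. So there is an absolute constant $\Lambda\ge1$ such that, whenever $g(\mu,z)<+\infty$ and $t\in T$,
$$\|y(\delta_t)-y(\mu)\|+|g(\delta_t,z)-g(\mu,z)|\le\Lambda\int d(t,\cdot)\,d\mu. \tag{3.5}$$

Suppose that $x=(y(\mu),z,w)$ minimizes $f+\varphi$ on $C$, where $\varphi$ is of class $\mathcal G^2$ near $x$ and $1/(4\Lambda)$-Lipschitz on $B_{2\Lambda}(x)$. We shall reach a contradiction. The theorem then follows on dividing the norm by $2\Lambda$ and doubling $f_1$ and $f_2$.

Our comparison points are
$$x(t,z')=\big(y(\delta_t),\;z',\;w+\Gamma(\delta_t,z')-\Gamma(\mu,z)\big)\in C,$$
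where $t=(\sigma,\theta)\in T$ with $\sigma>0$, and $z'$ differs from $z$ in finitely many coordinates.

**Step 2: $\mu$ is a Dirac mass.** Put
$$\sigma_0=\int\sigma\,d\mu>0,\qquad\theta_0=\min_{\operatorname{supp}\mu}\theta,\qquad t_0=(\sigma_0,\theta_0),\qquad\Delta=f(x)-\sigma_0.$$
On $\operatorname{supp}\mu$ we have $\theta\ge\theta_0$ and $(\sigma-\sigma_0)+(\theta-\theta_0)\le\Delta$. It follows that
$$\int|\theta-\theta_0|\,d\mu\le\Delta,\qquad\int|\sigma-\sigma_0|\,d\mu=2\int(\sigma-\sigma_0)^+d\mu\le2\Delta.$$
By (3.5), $\|x(t_0,z)-x\|\le3\Lambda\Delta$. This distance is also less than $2\Lambda$, since $T$ has diameter at most $3/2$. Minimality gives $0\le-\Delta+3\Delta/4$. Thus $\Delta=0$ and $\mu=\delta_{t_0}$.

**Step 3: $\sigma_0<1$ and $\partial_w\varphi(x)>0$.** If $\sigma_0=1$, the point $x((1/2,\theta_0),z)$ lies within $\Lambda/2+\log2<2\Lambda$ of $x$. Moving to it lowers $f$ by $1/2$ and raises $\varphi$ by less than $1/2$, which is impossible.

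Next let $B=\Lambda+2/\sigma_0$. For small $h>0$, the point $(y(\delta_{(\sigma_0-h,\theta_0)}),z,w+Bh)$ belongs to $C$. Minimality and (3.5) give
$$0\le-h+h/4+Bh\,\partial_w\varphi(x)+o(h).$$
So $\partial_w\varphi(x)>0$.

**Step 4: a direction in which $\varphi$ hardly increases.** Since $\sum\rho_n=+\infty$ and $\sum\|z^{(n)}\|<+\infty$, we have $\|z^{(n)}\|\le\rho_n/8$ for infinitely many $n$. Let $n\to\infty$ through these values. The constants in the $O$ terms below may depend on $x$ and $\varphi$, but not on $n$. Write $r=r_n$ and $R=r^{11/20}$.

Consider the pairs $j=(q,J)$, where $q$ is an integer with $1\le q\le R/(2r)$, and $J$ is an interval of generation $n$ inside the interval of generation $n-1$ which contains $\theta_0$. Their number is
$$N=\Big\lfloor\frac R{2r}\Big\rfloor\frac{r_{n-1}}{2r}\sim\frac14\,r^{-7/5}.$$
Choose $\theta_J\in J\cap\Theta$ and put $t_j^\pm=(\sigma_0\pm2qr,\theta_J)$. For large $n$ these points lie in $T$, because $0<\sigma_0<1$.

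Let $E_j\subset I_n$ be the set of indices active at $t_j^+$ or at $t_j^-$. The sets $E_j$ are nonempty and pairwise disjoint, and they contain no index active at $t_0$. Their indicator vectors $\mathbf 1_{E_j}\in Z$ are thus the unit vectors of an isometric copy of $\ell^\infty_N$.

As $\log\log N=O(n)$, we have $\rho_n\log\log N\to0$. So Lemma 3.1 applies for large $n$. It gives $j$ such that, with $z'=z+\rho_n\mathbf 1_{E_j}$ and $x'=(y(\mu),z',w)$,
$$\varphi(x')\le\varphi(x)+N^{-3/4}=\varphi(x)+O(r^{21/20}). \tag{3.6}$$

**Step 5: the contradiction.** Let $x^\pm=x(t_j^\pm,z')$, and write $x^\pm-x'=(y^\pm,0,w^\pm)$. We estimate $y^\pm$ and $w^\pm$ block by block.

*Blocks $i<n$ and the term $-\log\sigma$.* These do not distinguish $\theta_J$ from $\theta_0$, nor $z'$ from $z$. As functions of $\sigma$ near $\sigma_0$, their total contributions to $y$ and to $\Gamma$ have derivatives of size $O(1)$. These derivatives are Lipschitz with constant $O(1/r_{n-1})$. So they contribute $O(R)$ to $y^\pm$ and $w^\pm$, and
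$$O(R^2/r_{n-1})=O(r^{21/20})$$
to $y^++y^-$ and $w^++w^-$.

*Tails.* The blocks $i\ge n$ contribute $O(r^3)$ to $y^\pm$. The blocks $i>n$ contribute $O(r^{20})$ to $w^\pm$.

*Block $n$ of $g$.* The argument of $H$ changes only at the indices in $E_j$ and at those active at $t_0$. There are at most six such indices, and at each of them the change lies in $[-1,0]$. For one index $\tau$ we have $\psi_\tau(t_0)\ge1/2$. Since $|z_\tau|\le\rho_n/8$, the value of $H$ at that index drops by at least $H(3/8)-H(1/8)=1/16$. The contribution to each of $w^\pm$ therefore lies in $[-6a_n,-a_n/16]$.

Altogether,
$$\|x^\pm-x'\|=O(R),\qquad\|y^++y^-\|=O(r^{21/20}),\qquad w^++w^-\le-a_n/8+O(r^{21/20}).$$
Since $x'\to x$, we have $\partial_w\varphi(x')\ge\partial_w\varphi(x)/2$ for large $n$. Taylor's formula at $x'$, whose remainder is $O(R^2)$, and (3.6) now give
$$\varphi(x^+)+\varphi(x^-)\le2\varphi(x)-\frac{a_n}{16}\,\partial_w\varphi(x)+O(r^{21/20}).$$
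But $r^{21/20}=r_{n-1}r_n=o(a_n)$, and $f(x^+)+f(x^-)=2\sigma_0=2f(x)$. For large $n$, one of the points $x^\pm\in C$ therefore gives a smaller value of $f+\varphi$ than $x$ does. This contradicts the minimality of $x$. □

Adding zero summands extends Theorem 3.1 to every $m\ge2$. Together with Theorem 2.1, taken with $\lambda=1$ and $\varepsilon$ small, this gives the announced classification.

**Corollary 3.1.** *For an integer $m\ge1$ and a real number $s\ge1$, the following are equivalent.*

(a) *Let $X$ be any Banach space, $C\subset X$ any closed convex set, and $f\not\equiv+\infty$ on $C$ any sum of $m$ l.s.c. quasiconvex functions, each bounded below on $C$. Then for every $\varepsilon>0$ there is a function $\varphi\colon X\to\mathbb R$ such that $f+\varphi$ attains its minimum on $C$ at a point $x$, and $\varphi$ is $\varepsilon$-Lipschitz on $B_1(x)$ and of class $\mathcal G^s$ near $x$.*

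(b) *Either $m=1$ or $s>2$.*

In the counterexample the summands are only l.s.c. and $C$ is unbounded. We do not determine the threshold under additional assumptions, such as Lipschitz summands or a bounded constraint set.
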